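\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Low-Treewidth Embeddings of Planar Flow Energies,
with Application to Traffic Signal Offsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast algorithms for offset optimization have assumed that the road
network has small treewidth, although a planar network on $n$ nodes can
have treewidth of order $\sqrt n$. We show how to work from planarity
instead. For each fixed $p\ge1$, we embed any weighted planar network
into a random network of treewidth $O(\eps^{-1}\log n)$. The $p$-th power
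flow energy of every demand vector never decreases, and it grows in
expectation by a factor of at most $1+\eps$. The case $p=2$ is electrical
energy, and the case $p=1$ recovers Le's treewidth bound for planar
distances. We then approximate the minimum $\ell_p$ norm of the queues in
the sinusoidal traffic model within a factor $1+\eps$. On a planar
network with $m$ links whose amplitudes have spread $U$, the expected time
is $(mU/\eps)^{O(\eps^{-1}\log m)}$. With an extra additive tolerance, the
algorithm also handles prescribed square-wave departures and a few
nonplanar links. On planar networks of bounded degree and spread, it can
be run in near-linear time when both tolerances are fixed.
\end{abstract}

\section{Introduction}

Fixed-time traffic signals are coordinated through their \emph{offsets},
the times at which they begin their common cycle. Each road link has a
preferred difference between the offsets at its two ends, for which
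platoons arrive on green. Around a city block, these preferences usually
conflict. \emph{Offset optimization} asks how to distribute the conflict
so that the queues are as short as possible. This paper studies how
closely the global optimum can be approached when the road network is
planar.

\subsection{Previous Approaches}

The classical methods are mixed-integer programming~\cite{little,gartner}
and dynamic programming~\cite{allsop}. Both take exponential time in the
worst case. Coogan et al.~\cite{coogan} modeled traffic by sinusoids and
relaxed the resulting problem to a semidefinite program. Their problem is
a weighted form of angular synchronization, for which the relaxation is
known to be exact under certain noise models~\cite{bbs}.

Ouyang, Zhang, Lavaei and Varaiya~\cite{ouyang} solved this relaxation in
$O(n^{1.5})$ time on networks of bounded treewidth (see
also~\cite{zhang}), and rounded it with ratio $\pi/4$. Their result leaves
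two difficulties. First, road networks are nearly planar, but planarity
does not bound the treewidth. Second, the ratio applies to a constant
minus the total squared queue length. For the queues themselves it gives
an additive error, which can be far larger than the optimum when good
coordination is possible. Planar separators and
layering~\cite{lt80,baker} reduce an additive error by a factor $\delta$,
but at a cost exponential in a power of $1/\delta$.

For shortest-path distances, the gap between planarity and small
treewidth is now understood. Cohen-Addad, Le, Pilipczuk and
Pilipczuk~\cite{clpp} embedded planar metrics of polynomial aspect ratio
into random graphs of polylogarithmic treewidth, with expected distortion
$1+\eps$. Chang et al.~\cite{chang} improved the treewidth, and
Le~\cite{le} reached the optimal order $O(\eps^{-1}\log n)$.

Le's theorem is the closest result to ours. His embedding sends cut edges
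on detours through a few centers. This controls the length of each
detour, but not the load that many detours place on one edge, so it does
not control superlinear costs. For example, sending $s$ units through one
vertex of a grid costs order $s^p$ under a $p$-th power cost. For $p>2$,
this far exceeds the cost of a unit flow on every edge of the surrounding
$s\times s$ square.

\subsection{Main Results}

We prove the corresponding embedding theorem for flow energies. Let
$\mathcal E_H(b)$ be the minimum of $\sum_e w_e|f_e|^p$ over flows $f$ that
meet a demand vector $b$ in a network $H$. For fixed $p\ge1$ and planar
$H$ with $n$ vertices, we construct a random network $H'$ of treewidth
$O(\eps^{-1}\log n)$ such that
\[
\mathcal E_H(b)\le\mathcal E_{H'}(b),\qquad
\mathbb E\,\mathcal E_{H'}(b)\le(1+\eps)\,\mathcal E_H(b)
\]
for every $b$ (Theorem~\ref{thm:embed} and Corollary~\ref{cor:energy}).
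The treewidth does not depend on the weights. Unlike Le's embedding, ours
adds vertices, and its running time depends polynomially on the ratio of
the largest weight to the smallest.

Section~\ref{sec:alg} applies this theorem to the dual of the road
network. For the sinusoidal model on a planar network, it gives a
$(1+\eps)$-approximation of the $\ell_p$ norm of the queues in expected
time $(mU/\eps)^{O(\eps^{-1}\log m)}$. Here $m$ is the number of links and
$U$ is the spread of their amplitudes. The case $p=2$ is the objective
of~\cite{coogan,ouyang}, the case $p=1$ is total delay, and larger $p$
penalizes long queues. With an additive tolerance, the algorithm also
covers square-wave departures and $r$ nonplanar links, which add $O(r)$ to
the exponent.

The embedding is constructed in Section~\ref{sec:embed}. We take three
ideas from Le~\cite{le}: hitting all heavy balls, separating along rooted
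paths, and passing from a weighted average to individual edges by
minimax. The last step also follows R\"acke~\cite{racke}. The new
ingredient is Lemma~\ref{lem:cut}. It gives a balanced cut made of a few
bundles of edges, and flow can be redistributed within all the bundles at
once with \emph{constant congestion}, using only a light part of the
network.

\subsection{Future work}

We do not obtain a polynomial-time approximation scheme. For polynomial
spread, the running time is quasi-polynomial. An efficient embedding with
treewidth independent of $n$ would close this gap, and we do not know
whether one exists for $p>1$. Our constants are large, and we report no
numerical experiments. As in~\cite{ouyang}, the cycle length, the green
splits and the departure profiles are fixed in advance.

\subsection*{Notation}

The exponent $p\in[1,\infty)$ is fixed, and constants in $O(\cdot)$ may
depend on it. Graphs may have parallel edges, and each edge has a
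reference direction. A \emph{flow} is any real vector $f$ on the edges,
and $\dv f$ is outflow minus inflow at each vertex. Running times count
real arithmetic operations and evaluations of the link costs. The
tolerances $\eps,\delta$ lie in $(0,1)$. Randomness in our algorithms
affects only the running time.

\section{Problem Formulation}

We first isolate the properties of the traffic model that we need. We
then rewrite offset optimization on a planar network as a flow problem.

\subsection{Traffic Network Model}

The nodes of the road network $G$ are the intersections and one source
for entering traffic. There are $m\ge2$ links and no isolated nodes. Link
$l$ runs from $\tau(l)$ to $\sigma(l)$. The cycle length is $1$, and node
$s$ has offset $\theta_s$, taken modulo $1$. The average queue on link $l$
is
\[
Q_l(\theta_{\sigma(l)}-\theta_{\tau(l)}-\phi_l),
\]
where $\phi_l\in[0,1)$ and $Q_l:\R\to[0,\infty)$ has period $1$.

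\begin{defn}
For $\kappa\ge1$, link $l$ is \emph{$\kappa$-regular with amplitude
$L_l$} if $Q_l$ is $L_l$-Lipschitz and $Q_l(x)\ge L_l|x|/\kappa$ for
$|x|\le1/2$.
\end{defn}

In the sinusoidal model~\cite{coogan,ouyang}, arrivals and departures
have phasors $A_l$ and $D_l$. With $2\pi\phi_l=\angle D_l-\angle A_l$,
\begin{equation}\label{eq:sin}
Q_l(x)=\frac{\sqrt{(|A_l|-|D_l|)^2+4|A_l||D_l|\sin^2\pi x}}{2\pi}.
\end{equation}
More generally, one may prescribe periodic arrival and departure rates
$u(t-\theta_{\tau(l)})$ and $d(t-\theta_{\sigma(l)})$ with equal means. The
queue is then the primitive of their difference that has minimum zero.

\begin{lem}
A sinusoidal link is $(\pi/2)$-regular with amplitude
$\sqrt{|A_l||D_l|}$. If $d$ is a square wave of height $h$ and green
fraction $\gamma\in(0,1)$, then for any arrival profile and a suitable
$\phi_l$, the link is $(\pi^2/\sin\pi\gamma)$-regular with amplitude $h$.
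\end{lem}
\begin{IEEEproof}
The first claim follows from \eqref{eq:sin} and the bound
$|\sin\pi x|\ge2|x|$ for $|x|\le1/2$.

For the second, shifting $d$ by $y$ changes its primitive by a function
of oscillation at most $h|y|$. This gives the Lipschitz bound. Let
$\hat u,\hat d$ be the first Fourier coefficients, so that
$|\hat d|=h\sin(\pi\gamma)/\pi$. Choose $\phi_l$ to align
$\hat d e^{-2\pi i\phi_l}$ with $\hat u$. The mean of a nonnegative
function is at least the modulus of its first Fourier coefficient. Hence,
for $|x|\le1/2$,
\[
2\pi Q_l(x)\ge\bigl||\hat u|-|\hat d|e^{-2\pi ix}\bigr|
\ge|\hat d|\,|\sin\pi x|\ge2|\hat d|\,|x|.
\]
\end{IEEEproof}

\subsection{Offset Optimization Problem}

Write $Q(\theta)$ for the vector of average queues and $L$ for the vector
of amplitudes. The problem is to attain
\[
\opt=\min_\theta\|Q(\theta)\|_p .
\]
A link with $L_l=0$ has a constant queue. Setting it aside preserves all
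the guarantees below, so we assume $L_l>0$. The \emph{spread} is
$U=\max_lL_l/\min_lL_l$. Planarity always refers to $G$ including the
source. It holds, for example, when the streets are planar and traffic
enters along the outer boundary.

Suppose that $G$ is connected and plane, and let $H$ be its dual. Direct
each edge of $H$ from the left of its link to the right, and give it the
name of that link. The following form of the loop constraints is
standard~\cite{gartner,costantini}.

\begin{lem}\label{lem:dual}
For a flow $f$ on $H$, there are offsets with
$f_l\equiv\theta_{\sigma(l)}-\theta_{\tau(l)}-\phi_l\pmod1$ for all $l$ if
and only if $\dv(f+\phi)$ is an integer vector. They are obtained by
summing $f+\phi$ along a spanning tree of $G$.
\end{lem}
\begin{IEEEproof}
The tree sums are consistent exactly when $f+\phi$ has an integer signed
sum around every cycle. Every cycle is an integer combination of face
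boundaries. The sum around a face is, up to sign, the divergence at the
corresponding vertex of $H$.
\end{IEEEproof}

\section{Approximation Algorithm}\label{sec:alg}

The integrality condition in Lemma~\ref{lem:dual} is the reason to seek
an embedding that preserves divergences exactly. The next definition
records this requirement, and it allows nonconvex link costs.

\begin{defn}
Let $H$ be a loopless graph with weights $w_e>0$. A \emph{host} $H'$
replaces each edge $e$ by a directed walk $P_e$ with the same ends. Every
edge of $H'$ occurs exactly once in these walks. Their inner vertices are
new and may be shared. The host also has a marked edge $\hat e\in P_e$ and
a number $\alpha_e\ge1$ for each $e$, a number $\omega_a\ge0$ for each
$a\in E(H')$, and a linear map $R$ from flows on $H'$ to flows on $H$,
such that:
\begin{enumerate}
\item[(H1)] If $\dv g=0$ at the new vertices, then $\dv Rg=\dv g$ on
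$V(H)$.
\item[(H2)] If $f^\uparrow$ sends $f_e$ along each $P_e$, then
$Rf^\uparrow=f$.
\item[(H3)] For all $g$ and all nonnegative $w_e^{1/p}$-Lipschitz
functions $Q_e$,
\begin{multline}\label{eq:host}
\sum_eQ_e((Rg)_e)^p\\
\le\sum_e\alpha_eQ_e(g_{\hat e})^p+\sum_a\omega_a|g_a|^p .
\end{multline}
\end{enumerate}
The \emph{excess} of $e$ is
$x_e=\alpha_e-1+\sum_{a\in P_e}\omega_a/w_e$.
\end{defn}

\begin{thm}\label{thm:embed}
Let $H$ be a connected loopless planar graph with $n\ge2$ vertices, $m$
edges and positive weights. There is a list of $O(m\log 2m)$ hosts, each
of treewidth $O(\eps^{-1}\log n)$, over which every edge has average
excess at most $\eps$. The hosts and their tree decompositions can be
computed in expected time polynomial in $m$, $1/\eps$ and
$w_{\max}/w_{\min}$. Their sizes and the entries of their maps $R$ are
also bounded by such a polynomial.
\end{thm}

The proof occupies Section~\ref{sec:embed}. Give each edge $a$ of a host
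the weight $\omega_a$, plus $\alpha_ew_e$ if $a=\hat e$. Extend demands by
zero to the new vertices.

\begin{cor}\label{cor:energy}
For a uniformly random host $H'$ from this list and every demand $b$ of
sum zero, $\mathcal E_H(b)\le\mathcal E_{H'}(b)$ and
$\mathbb E\,\mathcal E_{H'}(b)\le(1+\eps)\mathcal E_H(b)$.
\end{cor}
\begin{IEEEproof}
The first bound is (H1) and (H3) with $Q_e(t)=w_e^{1/p}|t|$. The second
holds because $f^\uparrow$ has energy $\sum_e(1+x_e)w_e|f_e|^p$.
\end{IEEEproof}

We now return to traffic. Suppose that all links are $\kappa$-regular, and
that we are given $r$ \emph{extra} links whose removal leaves $G$ planar.
Connect the planar part, if necessary, by dummy links with $Q_l=0$ and
$L_l=0$. This changes $m$ by a constant factor. Set
\[
q=\lceil5/\delta\rceil,\qquad w_l=L_l^p+\|L\|_p^p/(mq^p).
\]
Apply Theorem~\ref{thm:embed} with accuracy $\eps/\kappa^p$ to the dual of
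the planar part. Loops are left out, and then restored unchanged in each
host.

Call a flow $g$ on a host \emph{feasible} if $g=j/q-\phi^\uparrow$, where
$j$ is an integer flow, all $|g_a|\le1/2$, and $\dv j$ is zero at new
vertices and divisible by $q$ at old ones. By (H1) and
Lemma~\ref{lem:dual}, $Rg$ then defines offsets $\theta(g)$.

For an extra link $l$, the argument of $Q_l$ under $\theta(g)$ is an affine
function of $g$ with polynomially bounded coefficients. Round each of its
linear terms to a multiple of $1/(q|E(H')|)$. This gives a value $y_l(g)$
with error at most $1/q$. Let $J(g)$ be the right side of \eqref{eq:host}
plus the sum of $Q_l(y_l(g))^p$ over the extra links.

In summary, the algorithm has three steps:
\begin{enumerate}
\item Compute the hosts.
\item Minimize $J$ over the feasible flows of each host.
\item Return $\theta(g)$ for the flow with the smallest value of $J$.
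\end{enumerate}

\begin{thm}\label{thm:alg}
If all links are $\kappa$-regular and $G$ becomes planar after removing
$r$ given links, then the algorithm returns offsets with
\begin{equation}\label{eq:guar}
\|Q(\theta)\|_p\le(1+\eps)\,\opt+\delta\|L\|_p
\end{equation}
in expected time $(m/\delta)^{O(r+\kappa^p\eps^{-1}\log m)}$.
\end{thm}
\begin{IEEEproof}
The weights have ratio at most $1+mq^p$, so Step 1 is polynomial. Step 2
is dynamic programming on the tree decomposition. A state records the
contribution of the edges processed so far to $\dv j$ at each vertex of
the current bag, and to each of the $r$ rounded sums. Each entry has
polynomially many values, which gives the running time.

By (H3) and the triangle inequality, every feasible $g$ satisfies
\[
\|Q(\theta(g))\|_p\le J(g)^{1/p}+\|L\|_p/q .
\]
Round an optimal solution to multiples of $1/q$. The result $\theta^*$ has
$\|Q(\theta^*)\|_p\le\opt+\|L\|_p/q$. Let $f$ be its flow from
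Lemma~\ref{lem:dual}, with $|f_l|\le1/2$. Then $f^\uparrow$ is feasible,
and by (H2) it reproduces $\theta^*$ up to a common shift.

Regularity gives $L_l^p|f_l|^p\le\kappa^pQ_l(f_l)^p$. Hence a planar link
contributes at most
\[
(1+\kappa^px_l)\,Q_l(f_l)^p+x_l\|L\|_p^p/(mq^p)
\]
to $J(f^\uparrow)$. Averaging over the list, some host has
\[
J(f^\uparrow)^{1/p}\le(1+\eps)\|Q(\theta^*)\|_p+2\|L\|_p/q .
\]
The additive terms total at most $5\|L\|_p/q$.
\end{IEEEproof}

For the sinusoidal model, the additive term can be removed.

\begin{cor}
For the sinusoidal model on a planar network, offsets with
$\|Q(\theta)\|_p\le(1+\eps)\opt$ can be found in expected time
$(mU/\eps)^{O(\eps^{-1}\log m)}$.
\end{cor}
\begin{IEEEproof}
Treat each component separately. Let $f$ be the flow of an optimal
solution, with $|f_l|\le1/2$, and put $t=\eps/(5m)$. If some $|f_l|\ge t$,
then $\opt\ge t\|L\|_p/(2mU)$. Theorem~\ref{thm:alg} with
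$\delta=\eps t/(2mU)$ then has ratio $1+2\eps$.

Otherwise every entry of $\dv f$ lies in $(-1/2,1/2)$, so $\dv f$ is
determined by $\phi$. Replace $\sin\pi x$ by $\pi x$ in \eqref{eq:sin}. The
new objective is convex, dominates the old one everywhere, and exceeds it
at $f$ by a factor of at most $1+\eps$. Minimize it within a factor
$1+\eps$ over flows with this divergence, which takes polynomial time.
Return the better of the two solutions, and rescale $\eps$.
\end{IEEEproof}

The next corollary gives near-linear time in the network size. Its
dependence on $1/\delta$ is quasi-polynomial.

\begin{cor}
Suppose that $G$ is planar, all links are $\kappa$-regular, and each node
other than the source meets at most $\Delta$ links. Put
$K=2\Delta U/\delta$. Then \eqref{eq:guar} can be achieved in expected
time
\[
O(m\log m)+m\,K^{O(\kappa^p\eps^{-1}\log K)} .
\]
\end{cor}
\begin{IEEEproof}
In $O(m\log m)$ time, one can delete $O(m/\sqrt s)$ intersections so that
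the others form components of at most $s$ nodes once the source is
ignored~\cite{lt80}. For a suitable $s=K^{O(1)}$, the amplitudes of the
deleted links have $\ell_p$ norm at most $\delta\|L\|_p/2$. Solve each
component together with the source by Theorem~\ref{thm:alg}, with
tolerance $\delta/2$. Shift each solution to give the source offset zero,
and choose the remaining offsets arbitrarily. The queue on a deleted link
differs from its value at the optimum by at most $L_l$. The triangle
inequality gives \eqref{eq:guar}.
\end{IEEEproof}

\section{Tree-Like Hosts for Planar Networks}\label{sec:embed}

This section proves Theorem~\ref{thm:embed}. We first construct one cut
across which flow can be rerouted cheaply. We then turn it into a small
vertex separator, and recurse.

\subsection{Tree Decomposition and Bundled Cuts}

A \emph{tree decomposition} is a tree of vertex sets, called bags. Every
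edge lies in a bag, and the bags containing any given vertex form a
nonempty subtree. The \emph{treewidth} is the least possible size of the
largest bag, minus one.

We use two known results, both of which are constructive in polynomial
time.
\begin{itemize}
\item A planar graph on $s$ vertices has treewidth
$O(\sqrt s)$~\cite{lt79}. In any vertex-weighted graph with a tree
decomposition, removing a suitable bag leaves two nonadjacent parts, each
with at most $2/3$ of the weight.
\item If a family of balls in a planar graph has at most $s$ pairwise
disjoint members, then some $O(s)$ vertices meet every ball of the
family~\cite[Theorem 2]{bousquet}. See~\cite{le} for its algorithmic use.
\end{itemize}

A \emph{bundle} in a plane graph is the set of edges crossed by a simple
path in the dual. Bundles are \emph{disjoint} if their paths share no
edges and meet only at their ends.

\begin{lem}\label{lem:cut}
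There is an absolute constant $C$ with the following property. Let $H$ be
a connected loopless plane graph on $n\ge2$ vertices, with integer
capacities $c_e\ge1$ and masses $\mu_e\ge0$. Let $\nu$ be a probability
measure on $V(H)$, and let $k\ge C\log n$ be an integer. Then there are a
partition $V(H)=A\cup B\cup X$, at most $Ck$ disjoint bundles, and a flow
$Z^e$ for each bundle edge $e$, such that:
\begin{enumerate}
\item[(a)] $|X|\le Ck$ and $\nu(A),\nu(B)\le3/4$.
\item[(b)] Every edge between $A$ and $B$ is in a bundle.
\item[(c)] $\dv Z^e=\mathbf 1_{v(e)}-\beta$, where $v(e)$ is an end of $e$
and the vector $\beta$ depends only on the bundle.
\item[(d)] The congestions $\lambda_a=\sum_ec_e|Z^e_a|/c_a$ satisfy
\[
\lambda_a\le C,\qquad\sum_a\mu_a\lambda_a\le\frac Ck\sum_a\mu_a .
\]
\end{enumerate}
These can be found in expected time polynomial in $k$ and $\sum_ec_e$.
\end{lem}

The next two subsections prove the lemma. Their implicit constants are
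absolute. The cut will be a union of curves in the dual. The obstacle to
rerouting is that two parts of these curves may run close together for a
long distance. Steps 2, 4 and 5 prevent this without losing balance.

\subsection{Constructing the Cut}

Scale the masses so that their sum is $1$, unless all are zero. Let
$\Gamma$ be the dual of $H$, with the edge crossing $e$ subdivided into
$c_e$ \emph{unit edges} of mass $\mu_e/c_e$. The faces of $\Gamma$ are the
vertices of $H$. Let $d$ be the distance in $\Gamma$. Break ties between
shortest paths by a fixed infinitesimal perturbation. We call the chosen
paths \emph{canonical}, and their subpaths are again canonical.

Add noncrossing \emph{chords} in each face until it is divided into
\emph{cells} with at most three sides. Call the result $\Gamma^+$. Chords
are never used to measure distance. Fix a reference cell in each face.

For a set $\A$ of cells, $\partial\A$ is the set of edges with exactly one
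side in $\A$. Edge sets are added modulo $2$. The boundaries
$\partial\A$ are exactly the edge sets in which all degrees are even.

\emph{Step 1: Portals.}
Give each vertex of $\Gamma$ the total mass of its incident unit edges. At
most $2k^2$ balls of mass at least $1/k^2$ can be pairwise disjoint. Hence
some set $P$ of $O(k^2)$ vertices meets all such balls. Also draw $k^2$
independent samples from $\nu$, and add to $P$ one corner of the reference
cell of each sample.

We will build a sequence of vertex-disjoint canonical paths, called
\emph{pieces}. A piece may be a single vertex. For $y$ on a piece, let
$\eta(y)$ be its distance to the nearer end of the piece. We maintain
\begin{equation}\label{eq:adm}
\eta(y)\le d(y,P),\qquad\eta(y)\le10\,d(y,\text{earlier pieces}).
\end{equation}
Discarding pieces preserves \eqref{eq:adm}.

\emph{Step 2: A tree through the portals.}
Start with the vertices of $P$, each as its own piece and component.
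Repeatedly take a closest pair $x,x'$ of vertices in different components,
and add the canonical path between them. Its interior, if nonempty, is a
new piece. This produces a tree $T$ whose vertices are partitioned into
$O(k^2)$ pieces.

To check \eqref{eq:adm}, let $y$ be an interior vertex of a new path, and
put $t=\min\{d(y,x),d(y,x')\}>\eta(y)$. An earlier vertex $z$ with
$d(y,z)<t$ would be at distance less than $d(x,x')$ from both $x$ and $x'$.
One of these lies in a different component from $z$, contrary to the
choice of the pair.

\emph{Step 3: A first cut.}
Put $\rho(x)=d(x,T)$. Let $F$ be the spanning forest formed by the pieces
of $T$ and the shortest paths, under the perturbation, from all other
vertices to $T$. It has one component for each piece.

Join two cells when they share an edge outside $F$. The resulting planar
graph has maximum degree three. It is a spanning tree plus $O(k^2)$ edges,
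because $F$ is a spanning tree of $\Gamma^+$ minus $O(k^2)$ edges.
Repeatedly removing leaves and suppressing vertices of degree two leaves
$O(k^2)$ vertices, so its treewidth is $O(k)$.

We can therefore partition the cells into $\A_0$, $\mathcal B_0$ and
$\mathcal S$ as follows. The set $\mathcal S$ has $O(k)$ cells. The sets
$\A_0$ and $\mathcal B_0$ share only edges of $F$, and each contains the
reference cells of at most $2/3$ of the samples. In particular,
$N=\partial\A_0\setminus F$ has $O(k)$ edges.

Root each component of $F$ at a vertex of its piece. Then $\partial\A_0$
is the sum of $N$ and the paths in $F$ from the ends of the edges of $N$ to
their roots. Indeed, the difference is a subgraph of $F$ with at most one
vertex of odd degree in each component, so it is empty.

Each of these $O(k)$ root paths ends with a subpath of one piece. Keep
these $O(k)$ pieces in the sequence and discard the others. The tree $T$
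and the function $\rho$ are unchanged. A root path that starts outside $T$
begins with a \emph{ray}, along which $\rho$ falls by one at each step until
it equals $1$. The ray is followed by one edge into $T$.

\emph{Step 4: Replacing the rays.}
We construct a subgraph $W$ of $\Gamma-V(T)$ that connects the two ends of
every ray. It will consist of $O(k)$ new pieces and $O(k)$ other edges.
Initially $W$ consists of the ends of the rays, each as a one-vertex
piece.

Call $x,x'$ \emph{close} if
\[
d(x,x')\le\max\{1,(\rho(x)+\rho(x'))/4\}.
\]
To \emph{saturate} $W$, repeat the following while possible. Among close
pairs in different components of $W$, choose one of minimum distance
$\ell$. Add its canonical path, whose interior, if nonempty, is a new
piece.

Such a piece satisfies \eqref{eq:adm}. Let $y$ and $t$ be as in Step 2.
Since $\ell\ge2$, we have $\rho(x)+\rho(x')\ge4\ell$, and so
$\rho(y)\ge3\ell/2$. This handles $P$ and the pieces of $T$. Suppose now
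that an earlier $z\in W$ has $d(y,z)\le t/2$. By symmetry, assume that $z$
and $x'$ lie in different components, and put $s=d(x,y)\ge t$. Then
\[
d(z,x')\le\ell-\frac s2,\qquad
\frac{\rho(z)+\rho(x')}4\ge\ell-\frac{3s}8 .
\]
Thus $z,x'$ is a close pair at distance less than $\ell$, a contradiction.

Say that $z\in W$ \emph{covers} $x\notin T$ if $d(x,z)\le\rho(x)/10$. We
use the following observation.
\begin{quote}
$(*)$ If $z,z'$ cover equal or adjacent vertices $x,x'$, then $z,z'$ are
close.
\end{quote}
Indeed, put $s=\rho(x)+\rho(x')$. If $s<8$, then $z=x$ and $z'=x'$.
Otherwise
\[
d(z,z')\le1+\frac s{10}\le\frac{9s}{40}\le\frac{\rho(z)+\rho(z')}4 .
\]

Saturate $W$. By $(*)$, each covered vertex is covered by a unique
component. Suppose that two vertices of one ray are covered by different
components. Choose such a pair with no covered vertex between them on the
ray. By $(*)$, they are not adjacent. Add the subpath strictly between
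them as a new piece. Its vertices have $d(y,W)>\rho(y)/10$ before the
addition, and $\eta(y)<\rho(y)$, so \eqref{eq:adm} holds.

Saturate again. By $(*)$, the new piece and the two components now lie in
one component. Each round therefore lowers the number of components, and
there are $O(k)$ rounds. Only $O(k)$ components are ever created, so there
are also $O(k)$ saturation steps. At the end, the two ends of each ray lie
in one component.

In the expression for $\partial\A_0$, replace each ray by a path in $W$
with the same ends. The change is an even subgraph that is vertex-disjoint
from the connected graph $T$. It is therefore the boundary of a set of
cells with no corner on $T$. Changing the side of these cells turns $\A_0$
into a set $\A$ with two properties:
\begin{itemize}
\item The reference cell of a sample is in $\A$ exactly when it is in
$\A_0$.
\item Apart from $O(k)$ \emph{exceptional} edges, $\partial\A$ is contained
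in $O(k)$ pieces that satisfy \eqref{eq:adm}.
\end{itemize}
The exceptional edges are those of $N$, the edges from rays into $T$, and
the end edges of the saturation paths. All their ends lie on pieces.

\emph{Step 5: Segments.}
Each vertex of $\Gamma$ ranks the pieces by distance, breaking ties by
their order in the sequence. Assign it to its first choice. The resulting
classes are connected, because a step toward a piece cannot worsen the
rank of that piece. By planarity, only $O(k)$ pairs of pieces have adjacent
classes. Call these pairs \emph{neighbors}.

Choose $O(k)$ \emph{breakpoints} as follows. Take all ends of pieces and
of exceptional edges. For each pair of neighbors and each end of the later
piece, take a nearest vertex on the earlier piece. Finally, if a
breakpoint is interior to a subdivided dual edge, take each end of that
dual edge that lies on a piece.

The breakpoints divide the pieces into $O(k)$ \emph{segments}. For $y$ on
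a segment $\Sigma$, let $t(y)\le\eta(y)$ be its distance to the nearer end
of $\Sigma$. We claim that
\begin{equation}\label{eq:sep}
t(y)\le22\,d(y,x)
\end{equation}
whenever $x$ lies on a piece and is not interior to $\Sigma$.

This is clear if $x$ is on the piece $\Pi$ that contains $y$, since $\Pi$
is a shortest path. Otherwise, let $\Pi'$ be the piece that $y$ ranks first
among those other than $\Pi$. Put $D=d(y,\Pi')\le d(y,x)$. Along a shortest
path from $y$ to $\Pi'$, every vertex is assigned to $\Pi$ or $\Pi'$, so
these pieces are neighbors.

One end of this path lies on the later of the two pieces. By
\eqref{eq:adm}, it is within $10D$ of an end $z$ of that piece. Hence
$d(y,z)\le11D$. Some vertex of $\Pi$ nearest to $z$ is a breakpoint, and it
is within $22D$ of $y$. This proves \eqref{eq:sep}.

\emph{Step 6: The partition.}
All degrees in $\partial\A$ are even. Hence each segment either lies in
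$\partial\A$ or shares no edge with it. The bundles correspond to the
segments in $\partial\A$ that consist of whole dual edges. Any other segment
in $\partial\A$ lies within a dual edge that has an interior breakpoint.

Let $X$ contain each face that includes a cell of $\mathcal S$ or an
exceptional chord. Also put in $X$ the faces beside each dual edge that
contains an exceptional edge or an interior breakpoint. Then $|X|=O(k)$.
Every other face lies wholly inside or wholly outside $\A$, and this
defines $A$ and $B$. Property (b) follows. Each of $A$ and $B$ contains at
most $2/3$ of the samples.

To pass from the samples to $\nu$, we show that $(A,B)$ belongs to a family
of $n^{O(k)}$ pairs that is fixed before sampling. Fix a rooted spanning
tree on the cells that crosses every chord and only $n-1$ unit edges. For
an edge $j$ of $\Gamma^+$, let $V_j$ be the set of faces whose reference cell
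is reached from the root by crossing $j$. These sets form a laminar family,
so only $O(n)$ of them are distinct.

Up to complementation, the faces with reference cell in $\A$ form the
symmetric difference of the $V_j$ over $j\in\partial\A$. The contribution
of a canonical path is determined by its first and last vertices incident
with the $n-1$ crossed unit edges. It has $O(n^2)$ possible values. Since
$\partial\A$ consists of $O(k)$ edges and canonical paths, and $|X|=O(k)$,
the count follows.

By Hoeffding's inequality, the probability that some set in this family
has a sample frequency differing from its $\nu$-measure by more than $1/12$
is at most
\[
n^{O(k)}e^{-k^2/72}\le1/2
\]
when $k\ge C\log n$. Outside this event, (a) holds. We check (a) and
resample if it fails.

\subsection{Rerouting Within a Bundle}

Let $\Sigma=(y_0,\dots,y_\ell)$ be the segment of a bundle. Its interior
vertices have degree two in $\partial\A$, so we may direct it to have $\A$ on
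its left throughout. For every vertex $x$ of $\Gamma$, define
\begin{align*}
s(x)&=\min\{\ell,d(x,y_0)\},\\
t(x)&=\min\{s(x),\ell-s(x)\},\\
\chi(x)&=\max\{0,1-100\,d(x,\Sigma)/t(x)\},
\end{align*}
with $\chi(x)=0$ when $t(x)=0$. The function $t$ extends the one in
Step 5.

If $\chi(x)>0$, then a nearest vertex $y$ of $\Sigma$ satisfies
$d(x,y)<t(y)/99$. By \eqref{eq:sep}, $\chi$ vanishes on all pieces outside
the interior of $\Sigma$. The supports of the functions $\chi$ for different
bundles are also disjoint. A common point would give interior vertices
$y,y'$ of two segments with $d(y,y')<\frac{44}{99}d(y,y')$.

These supports are light. For $x,y$ as above, let $u$ be the middle vertex
of the piece containing $y$, or the nearer one if there are two. Then
\[
d(x,u)<\eta(y)+d(y,u)=\eta(u)\le d(u,P).
\]
Thus all the supports lie in $O(k)$ balls that avoid $P$. The unit edges
that meet them have total mass $O(k)/k^2=O(1/k)$.

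For $i=1,\dots,\ell$, put
\[
g_i(s)=\mathbf 1[s\ge i]-s/\ell,\qquad h_i(x)=\chi(x)\,g_i(s(x)).
\]
For integers $0\le s\le\ell$, we have
$\sum_i|g_i(s)|=2s(\ell-s)/\ell\le2\min\{s,\ell-s\}$. Also,
$\sum_i|g_i(s)-g_i(s-1)|\le2$ for $1\le s\le\ell$.

The function $t\chi$ is $101$-Lipschitz, and $t$ is $1$-Lipschitz. Hence
$t(x')|\chi(x)-\chi(x')|\le102$ on every unit edge $xx'$, and so
\begin{equation}\label{eq:cong}
\sum_i|h_i(x)-h_i(x')|\le2+2\cdot102=206 .
\end{equation}

Send $h_i(x')-h_i(x)$ units from left to right across each directed edge
$xx'$ of $\Gamma^+$. This is a circulation on the cells. It crosses
$\partial\A$ only along $\Sigma$, and it sends $\mathbf 1[j=i]-1/\ell$ across
the $j$-th edge of $\Sigma$.

Keep the flow only across edges with both sides outside $\A$. Then merge the
cells of each face, and add up the flows across the unit edges of each dual
edge. The result is a flow on $H$ with divergence
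$\mathbf 1_{v_i}-\beta$. Here $v_i$ is the face to the right of the $i$-th
edge of $\Sigma$, and $\beta=\frac1\ell\sum_j\mathbf 1_{v_j}$.

Let $Z^e$ be the average of these flows over the $c_e$ unit edges of $e$.
This gives (c). A unit edge meets at most two supports. By \eqref{eq:cong},
$\lambda_a$ is therefore at most $412$ times the fraction of the unit edges
of $a$ that meet a support. This gives (d), and completes the proof of
Lemma~\ref{lem:cut}.

\subsection{Pinching and Recovery}

To \emph{pinch} a bundle, subdivide each of its edges and identify all the
subdivision points into one new vertex. Pinching disjoint bundles preserves
planarity, since it contracts disjoint arcs of their dual paths. Write $e^+$
for the half of $e$ at $v(e)$ and $e^-$ for the other half. Both keep the
direction and capacity of $e$. After pinching, $X$ and the new vertices
separate $A$ from $B$.

Given a flow $g$ on the pinched graph, put $f_e=g_{e^-}$ on bundle edges and
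$f_a=g_a$ on all other edges. Let $\xi_e=\pm(g_{e^-}-g_{e^+})$, with the plus
sign when $e$ points toward $v(e)$. On the old vertices,
$\dv g=\dv f+\sum_e\xi_e\mathbf 1_{v(e)}$. Define
\begin{equation}\label{eq:R}
Rg=f+\sum_e\xi_eZ^e .
\end{equation}
If $g$ is conserved at the new vertices, then the $\xi_e$ sum to zero in
each bundle. By (c), this gives (H1). If the two halves of each edge carry
equal flow, then $\xi=0$, which gives (H2).

It remains to pay for the correction. Suppose that edge $a$ has a weight
$w_a\ge0$ and a cost function $\psi_a\ge0$ whose $p$-th root is
$w_a^{1/p}$-Lipschitz. Use Lemma~\ref{lem:cut} with the masses
$\mu_a=w_ac_a^p$, and put
\begin{gather*}
\lambda_{ae}=c_e|Z^e_a|/c_a,\qquad M_a=(1+2\lambda_a)^{p-1},\\
\Omega_e=c_e^{-p}\sum_aM_a\lambda_{ae}\mu_a .
\end{gather*}
Multiply the cost and weight of each edge $a$ by $M_a$. For a bundle edge
$e$, they pass to $e^-$, while $e^+$ starts with zero cost and weight. Then
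add $\Omega_e|\cdot|^p$ to the costs of both halves, and $\Omega_e$ to their
weights. By Minkowski's inequality, the new costs and weights again satisfy
the Lipschitz condition.

\begin{lem}\label{lem:pinch}
The old cost of $Rg$ is at most the new cost of $g$. The total mass
$\sum_aw_ac_a^p$ grows by a factor of at most $1+O(1/k)$.
\end{lem}
\begin{IEEEproof}
By \eqref{eq:R} and the Lipschitz condition,
\[
\psi_a((Rg)_a)^{1/p}\le\psi_a(f_a)^{1/p}
+\sum_{e,\pm}\lambda_{ae}\,\mu_a^{1/p}\frac{|g_{e^\pm}|}{c_e}.
\]
The coefficients $1$ and $\lambda_{ae}$ on the right sum to $1+2\lambda_a$.
Jensen's inequality gives
\[
\psi_a((Rg)_a)\le M_a\Bigl(\psi_a(f_a)
+\sum_{e,\pm}\lambda_{ae}\,\mu_a\frac{|g_{e^\pm}|^p}{c_e^p}\Bigr).
\]
Summing over $a$ proves the first claim. The new total mass is
$\sum_a\mu_a(1+2\lambda_a)^p$. Since $\lambda_a\le C$, we have
$(1+2\lambda_a)^p=1+O(\lambda_a)$, and the second claim follows from (d).
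\end{IEEEproof}

\subsection{Overall Construction}

Fix integer capacities on $H$ and a parameter $k$ that is at least a large
multiple of $\log n$. A \emph{region} is a connected plane subgraph of the
current network with a set $Y$ of terminals. The terminals include all its
vertices that meet edges outside the region. Start from $H$, with
$Y=\emptyset$ and $\psi_e=Q_e^p$, and process each region as follows.
\begin{enumerate}
\item If all its vertices are terminals, output the bag $Y$ and stop.
\item Apply Lemma~\ref{lem:cut}. At odd depths with $Y\ne\emptyset$, let
$\nu$ be uniform on $Y$. Otherwise let it be uniform on the nonterminals.
\item Pinch the bundles and update the costs and weights. Let $S$ consist of
$X$ and the new vertices, and output the bag $Y\cup S$.
\item For each component $K$ of the pinched region minus $S$, recurse on the
edges that meet $K$. The terminals of this child are its vertices in
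$Y\cup S$.
\end{enumerate}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:embed}]
Each component $K$ lies in $A$ or in $B$. Every two levels, the number of
nonterminals is therefore multiplied by at most $3/4$, and $|Y|$ becomes at
most $\frac34|Y|+O(k)$. Hence the depth is $O(\log n)$, and $|Y|=O(k)$
throughout. Regions have at most $n+O(k)$ vertices, so Lemma~\ref{lem:cut}
always applies. The bags, arranged by the recursion, form a tree
decomposition of the final network of width $O(k)$.

The construction depends on the weights but not on the functions $Q_e$. The
final costs have the form on the right of \eqref{eq:host}, where $\hat e$ is
the edge that inherits $Q_e$. The composition of the maps \eqref{eq:R}
satisfies (H1) and (H2), and Lemma~\ref{lem:pinch} gives (H3). Thus the
result is a host.

Each level at most doubles the number of edges. Its recovery map increases
$\max_a|g_a|/c_a$ by a factor of at most $1+2C$. The size of the host and the
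entries of $R$ are therefore polynomial in $m$ and the capacities.

The regions at one depth are edge-disjoint. By Lemma~\ref{lem:pinch}, the
total mass grows overall by a factor of at most $(1+O(1/k))^{O(\log n)}$.
The weights along $P_e$ sum to $(1+x_e)w_e$. Put $\zeta=\eps/3$. A suitable
$k=O(\eps^{-1}\log n)$ then ensures
\begin{equation}\label{eq:avg}
\sum_ew_ec_e^p\,x_e\le2^{-p-1}\zeta\sum_ew_ec_e^p .
\end{equation}

Given a probability vector $y$ on $E(H)$, choose
\[
c_e=\bigl\lceil\bigl(w_{\max}(1+my_e)/w_e\bigr)^{1/p}\bigr\rceil .
\]
These capacities are polynomially bounded, and $w_ec_e^p/w_{\max}$ lies
between $1+my_e$ and $2^p(1+my_e)$. Thus \eqref{eq:avg} gives
$\sum_e(1+my_e)x_e\le\zeta m$. In particular,
\[
\sum_ey_ex_e\le\zeta,\qquad0\le x_e\le\zeta m .
\]

Finally, use multiplicative weights. Start with $u_e=1$. In each of
$I=m\lceil\log_2 2m\rceil$ rounds, build the host for $y=u/\sum_eu_e$, and
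multiply each $u_e$ by $1+x_e/(\zeta m)$. The sum of the $u_e$ grows by a
factor of at most $1+1/m$ per round. Since $1+t\ge2^t$ on $[0,1]$, the
average excess $\bar x_e$ of every edge satisfies
\[
2^{I\bar x_e/(\zeta m)}\le m\,e^{I/m}.
\]
Hence $\bar x_e\le\zeta(1+\log_2e)\le\eps$.
\end{IEEEproof}

\section{Conclusion}

For every fixed $p\ge1$, a planar network embeds into dominating networks of
treewidth $O(\eps^{-1}\log n)$ that preserve all $p$-th power flow energies
within $1+\eps$ in expectation. The embedding preserves divergences exactly,
so it respects the integer loop constraints of signal coordination. For the
sinusoidal model on planar networks of polynomial spread, this gives a
quasi-polynomial approximation scheme for the queue lengths themselves, with
no assumption on treewidth. Whether polynomial time suffices remains open.

\end{document}
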